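\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\fP}{\mathfrak{P}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof for Robust Utility Maximization\\ with L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
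\maketitle

\begin{abstract}
Neufeld and Nutz solved the robust portfolio problem for logarithmic and power utility when the characteristics of the returns range over a bounded convex set of L\'evy triplets and the portfolio constraints are compact and convex. We give a short proof of their minimax identity and of the optimality of a constant strategy. It rests on one comparison principle and uses no result from the theory of utility maximization. Their saddle point theorem follows as well. Its existence part requires the set of triplets to be compact for a continuous truncation function, and we show that this continuity cannot be dropped.
\end{abstract}

\section{Introduction}

We revisit the problem
\begin{equation}\label{eq:intro}
  \sup_{\pi}\inf_{P\in\fP} E^{P}[U(W^{\pi}_{T})],
\end{equation}
where $W^\pi_T$ is the terminal wealth of a strategy $\pi$ and $U$ is a logarithmic or power utility with exponent $p<1$. A model $P$ belongs to $\fP$ if the differential characteristics of the returns stay in a given convex set $\Theta$ of L\'evy triplets. They may move within that set in a random way.

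Assuming a moment bound on $\Theta$ and compact convex constraints, Neufeld and Nutz \cite{NN18} reduced \eqref{eq:intro} to a deterministic game with an explicit payoff $g^\theta(y)$, where $\theta$ is a triplet and $y$ a vector of portfolio weights. Their main theorem \cite[Theorem~2.4]{NN18} states that supremum and infimum commute and that any maximizer of $\inf_\theta g^\theta$ is an optimal strategy. For compact $\Theta$, they also find a worst-case L\'evy model \cite[Theorem~2.5]{NN18}. We reprove both results, with a slightly weaker moment bound if $p\in(0,1)$. For the existence of a worst-case model we take the truncation function to be continuous, as does the proof in \cite{NN18}. Example~\ref{ex:truncation} shows that the assertion can fail otherwise.

Our method is to show that $g$ acts as the growth rate of the certainty equivalent, for every model and every strategy. If $g^{\theta_t}(\pi_t)$ stays below a constant $\gamma$, then $\pi$ is no better than a riskless investment at rate $\gamma$, and if it stays above $\gamma$, then $\pi$ is no worse; cf.\ Proposition~\ref{pr:comparison}. Given this and the deterministic minimax identity, each theorem takes a few lines, the same for all $p$.

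For power utility, such a comparison faces two obstacles: the singularity of $U$ at zero when $p<0$, and the integrability of large gains when $p>0$. In \cite{NN18}, they are overcome by solving the problem on a sequence of smaller classes of strategies, estimating higher moments, and passing to the limit. The upper bound on the value is imported from the solution of the non-robust L\'evy problem \cite{Nutz12b}, which in turn relies on the verification theory of \cite{Nutz12a}. We observe that both obstacles are upward jumps of the process $(W^\pi)^p$. Thus we leave the strategy unchanged and cap those jumps. This approximation increases path by path, so that monotone and dominated convergence complete the argument.

The description of optimal portfolios by a deterministic function goes back to \cite{Merton69}; see \cite{Kallsen00,Kardaras09,Nutz12b} for L\'evy models. The closest later work on the robust problem is \cite{LiangMa20}, which adds consumption and time-dependent uncertainty and argues by a change of measure, but assumes bounded jumps. The duality results of \cite{BKN21,CN23} are applied to uncertain drift and volatility. Several of our ingredients are borrowed. From \cite{NN18} we keep the division into a local and a global step, the contraction of portfolio weights towards the origin, the semicontinuity argument in $\theta$, the computation for the logarithm, and the idea of dividing $(W^\pi)^p$ by its exponential compensator, a notion studied in \cite{KS02}. The local minimax identity is obtained by the usual separation proof of minimax theorems such as \cite{Fan53}. Treating large jumps separately is a familiar device for moments of L\'evy processes \cite[Section~25]{Sato99}. General criteria for the martingale property of stochastic exponentials are given in \cite{LM78}; after capping the jumps, we only need Gronwall's lemma.

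Section~\ref{se:problem} describes the problem and states the theorems. The deterministic game is solved in Section~\ref{se:local}. Section~\ref{se:proofs} establishes the comparison principle and deduces the theorems.

\section{The Optimization Problem}\label{se:problem}

\subsection{Setup for Model Uncertainty}

The setting is that of \cite{NN18}. Let $X$ be the canonical process on the space of c\`adl\`ag paths in $\R^d$ that start at the origin, with its natural filtration. Fix a horizon $T\in(0,\infty)$ and a truncation function $h$; that is, a bounded Borel map $h:\R^d\to\R^d$ with $h(z)=z$ near $0$.

A L\'evy triplet $\theta=(b,c,F)$ consists of a vector $b$, a symmetric nonnegative definite matrix $c$, and a measure $F$ on $\R^d$ such that $F(\{0\})=0$ and
\[
  \tilde F(dz):=(|z|^2\wedge1)\,F(dz)
\]
is finite. Triplets are topologized by the convergence of $(b,c)$ together with the weak convergence of $\tilde F$. Let $\Theta$ be a nonempty set of triplets and let $\cL_\Theta$ be the set of measures $F$ occurring in $\Theta$.

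We write $P\in\fP$ if $X$ is a $P$-semimartingale whose characteristics relative to $h$ have the form $(b_t\,dt,\,c_t\,dt,\,F_t(dz)\,dt)$, where
\[
  \theta^P_t:=(b_t,c_t,F_t)\in\Theta\qquad P\otimes dt\mbox{-a.e.}
\]
The L\'evy laws in $\fP$ are the laws $P_\theta$ with constant triplet $\theta\in\Theta$.

\subsection{Utility and Constraints}

Let $p<1$. We set $U(x)=x^p/p$ if $p\neq0$ and $U(x)=\log x$ if $p=0$, with $U(0):=U(0+)$. Given a closed convex set $\sC\subseteq\R^d$ with $0\in\sC$, the portfolio weights are restricted to
\[
  \sD:=\sC\cap\sC^0,\qquad
  \sC^0:=\big\{y\in\R^d \,\big|\, y^\top z\geq-1\ F\mbox{-a.e.\ for all }F\in\cL_\Theta\big\}.
\]
The set $\sD$ is convex and contains the origin. It will be assumed compact, so that every predictable $\sD$-valued process $\pi$ is $X$-integrable. For such $\pi$, an initial capital $x_0>0$ and $P\in\fP$, let
\[
  W^\pi:=x_0\,\cE\Big(\int\pi\,dX\Big),\qquad J(P,\pi):=E^P[U(W^\pi_T)],
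\]
where $\infty-\infty:=-\infty$. We call $\pi$ admissible, and write $\pi\in\cA$, if $U(W^\pi_T)>-\infty$ $P$-a.s.\ for all $P\in\fP$. A strategy $\pi\in\cA$ is optimal if it attains
\[
  u(x_0):=\sup_{\pi\in\cA}\inf_{P\in\fP}J(P,\pi).
\]
Vectors $y\in\sD$ are identified with constant processes.

\subsection{Main Results}

The following is assumed throughout.

\begin{assumption}\label{as:main}
The set $\sD$ is compact, the set $\Theta$ is convex, and
\[
  \cK:=\sup_{(b,c,F)\in\Theta}\Big(|b|+|c|+\int\rho\,dF\Big)<\infty,
\]
where
\[
  \rho(z):=\begin{cases}
  |z|^2\wedge\log(1+|z|)&\mbox{if }p=0,\\
  |z|^2\wedge|z|^p&\mbox{if }p\in(0,1),\\
  |z|^2\wedge1&\mbox{if }p<0.
  \end{cases}
\]
\end{assumption}

For $p\leq0$, this is \cite[Assumption~2.1]{NN18}. For $p\in(0,1)$ it is weaker, as \cite{NN18} has $|z|^{p(1+\varepsilon)}$ with a small $\varepsilon>0$ in place of $|z|^p$.

\begin{definition}
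Let $\varphi(x):=U(x)-U(1)$ for $x\geq0$ and $\varphi(x):=-\infty$ for $x<0$. For $\theta=(b,c,F)\in\Theta$ and $y\in\sD$, set
\begin{align*}
  I_y(z)&:=\varphi(1+y^\top z)-y^\top h(z),\\
  g^\theta(y)&:=y^\top b+\frac{p-1}{2}\,y^\top cy+\int I_y\,dF,
\end{align*}
as well as
\[
  g(y):=\inf_{\theta\in\Theta}g^\theta(y),\qquad G(\theta):=\sup_{y\in\sD}g^\theta(y).
\]
\end{definition}

The utility of a riskless investment at rate $\gamma\in[-\infty,\infty)$ is denoted by
\[
  V(\gamma):=U(x_0e^{\gamma T})=\begin{cases}
  \log x_0+\gamma T&\mbox{if }p=0,\\
  \frac1p\,x_0^p\,e^{p\gamma T}&\mbox{if }p\neq0.
  \end{cases}
\]
Note that $V$ is continuous and strictly increasing. The first result is \cite[Theorem~2.4]{NN18}, under Assumption~\ref{as:main}.

\begin{theorem}[Optimal Strategy]\label{th:strategy}
$ $
\begin{enumerate}
\item The value $u(x_0)$ is finite and
\[
  \sup_{\pi\in\cA}\inf_{P\in\fP}J(P,\pi)=\inf_{P\in\fP}\sup_{\pi\in\cA}J(P,\pi).
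\]
\item The function $g$ has a maximizer on $\sD$. Every maximizer $\hat y$ is admissible and optimal, and $u(x_0)=V(g(\hat y))$.
\item Every constant optimal strategy maximizes $g$ on $\sD$.
\end{enumerate}
\end{theorem}

A pair $(\hat x,\hat y)$ is a saddle point of a function $f$ if $f(\hat x,y)\leq f(\hat x,\hat y)\leq f(x,\hat y)$ for all $x,y$, or equivalently, if
\begin{equation}\label{eq:saddle}
  \sup_y f(\hat x,y)\leq\inf_x f(x,\hat y).
\end{equation}
The second result corresponds to \cite[Theorem~2.5]{NN18}. Its first part does not need compactness of $\Theta$.

\begin{theorem}[Saddle Point]\label{th:saddle}
$ $
\begin{enumerate}
\item A pair $(\hat\theta,\hat y)\in\Theta\times\sD$ is a saddle point of $(\theta,y)\mapsto g^\theta(y)$ if and only if $\hat y\in\cA$ and $(P_{\hat\theta},\hat y)$ is a saddle point of $J$ on $\fP\times\cA$. In that case, $J(P_{\hat\theta},\hat y)=V(g^{\hat\theta}(\hat y))$.
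\item Such a pair exists if $\Theta$ is compact and $h$ is continuous.
\end{enumerate}
\end{theorem}

Continuity of $h$ is not part of the statement in \cite{NN18}; it is introduced as a normalization in the proof of Lemma~3.3 there. Passing from $h$ to $h'$ replaces $b$ by $b+\int(h'-h)\,dF$. This preserves $\fP$, the values $g^\theta(y)$ and Assumption~\ref{as:main}, so that it suffices in (ii) for $\Theta$ to be compact when expressed with some continuous truncation function. However, the passage need not preserve compactness, and (ii) is false for general $h$.

\begin{example}\label{ex:truncation}
Let $d=1$, $p=0$, $\sC=[0,1]$ and $h(z)=z\mathbf{1}_{\{|z|<1\}}$. Let $\Theta$ consist of the triplets $(1,0,F)$ where $F$ is a probability measure on $[\frac12,1]$. Then $\Theta$ is compact, $\sD=[0,1]$, and Assumption~\ref{as:main} holds. For $y>0$, the function $I_y$ is strictly larger than $\log(1+y)-y$ on $[\frac12,1]$ and tends to that value as $z\uparrow1$. Hence $g(y)=\log(1+y)$, whereas $g^\theta(1)>\log2=\max g$ for all $\theta\in\Theta$. Theorem~\ref{th:strategy} and \eqref{eq:log} below then yield $J(P,1)>u(x_0)$ for all $P\in\fP$. Thus, neither game has a saddle point.
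\end{example}

\section{The Local Analysis}\label{se:local}

From now on, $C$ is a finite constant that depends only on $p,h,\sD,\cK$ and may change from line to line; further dependence is indicated by a subscript. Fix $\delta\in(0,1)$ such that $h(z)=z$ and $|y^\top z|\leq\frac12$ whenever $|z|\leq\delta$ and $y\in\sD$. We have $|z|^2\wedge1\leq C\rho(z)$ and, for $y\in\sD$ and $\lambda\in(0,1)$,
\begin{align}
  |I_y(z)|&\leq C|z|^2 &&\mbox{if }|z|\leq\delta,\label{eq:small}\\
  I_y(z)&\leq C\rho(z) &&\mbox{for all }z,\label{eq:upper}\\
  I_y(z)&\geq-C_\lambda(|z|^2\wedge1) &&\mbox{if }y^\top z\geq-\lambda.\label{eq:lower}
\end{align}
Indeed, \eqref{eq:small} is Taylor's formula, as $\varphi(1)=0$ and $\varphi'(1)=1$. It implies the other two bounds for $|z|\leq\delta$. For $|z|>\delta$, they follow from $I_y(z)\leq\varphi(1+C|z|)+C$ and $I_y(z)\geq\varphi(1-\lambda)-C$, respectively.

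\begin{lemma}\label{le:g}
The functions $g^\theta$ and $g$ map $\sD$ into $[-\infty,\infty)$, vanish at the origin, and are concave and upper semicontinuous. They are finite on $\sD':=\bigcup_{0<\lambda<1}\lambda\sD\subseteq\sD$, and
\begin{equation}\label{eq:G}
  G(\theta)=\sup_{y\in\sD'}g^\theta(y)\in[0,\infty),\qquad\theta\in\Theta.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:upper}, $g^\theta$ is well defined and bounded above, and clearly $g^\theta(0)=0$. The map $y\mapsto I_y(z)$ is concave and upper semicontinuous. These properties pass to $g^\theta$, by \eqref{eq:upper} and Fatou's lemma, and then to the infimum $g$. If $y\in\lambda\sD$, then $y^\top z\geq-\lambda$ $F$-a.e.\ for all $F\in\cL_\Theta$, so that $g(y)>-\infty$ by \eqref{eq:lower}. Finally, concavity gives $g^\theta(\lambda y)\geq\lambda g^\theta(y)$ for $y\in\sD$, and \eqref{eq:G} follows by letting $\lambda\uparrow1$.
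\end{proof}

\begin{proposition}\label{pr:local}
The function $g$ attains its maximum $v\in[0,\infty)$ on $\sD$, and $v=\inf_{\theta\in\Theta}G(\theta)$. The infimum is attained if $\Theta$ is compact and $h$ is continuous.
\end{proposition}

\begin{proof}
The maximum exists by Lemma~\ref{le:g}, and $G\geq v$ is clear. Let $\alpha>v$. The relatively open sets $\{g^\theta<\alpha\}$ cover $\sD$; let $\theta_1,\dots,\theta_m$ index a finite subcover. Then
\[
  A:=\big\{\xi\in\R^m\,\big|\,\mbox{there is $y\in\sD$ with }\xi_i\leq g^{\theta_i}(y)\mbox{ for all }i\big\}
\]
is convex, contains the origin and does not meet $[\alpha,\infty)^m$. Separating these two sets, we find a probability vector $q$ such that $q^\top\xi\leq\alpha$ on $A$. Let $\theta:=\sum_iq_i\theta_i\in\Theta$. For $y\in\sD'$, the vector $(g^{\theta_i}(y))_i$ is finite and hence in $A$, so that $g^\theta(y)=\sum_iq_ig^{\theta_i}(y)\leq\alpha$. Thus $G(\theta)\leq\alpha$ by \eqref{eq:G}, and $\inf G=v$ follows.

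Let $h$ be continuous. For the last claim it suffices that $G$ be lower semicontinuous. By \eqref{eq:G}, we only need to check this for $F\mapsto\int I_y\,dF$, where $y\in\lambda\sD$ and $\lambda\in(0,1)$. All $F\in\cL_\Theta$ are carried by the closed set $H:=\{z\,|\,y^\top z\geq-\lambda\}$. Define $f(z):=I_y(z)/(|z|^2\wedge1)$ on $H\setminus\{0\}$, $f(0):=-C_\lambda$ and $f:=\infty$ outside $H$. By \eqref{eq:lower}, $f$ is lower semicontinuous and bounded below. Since $\int I_y\,dF=\int f\,d\tilde F$, the portmanteau theorem gives the claim.
\end{proof}

\section{Proofs for Logarithmic and Power Utility}\label{se:proofs}

All the stochastic analysis is contained in the following comparison principle. The strategy need not be admissible, and $g^{\theta^P_t}(\pi_t)$ may equal $-\infty$.

\begin{proposition}\label{pr:comparison}
Let $P\in\fP$, let $\pi$ be predictable and $\sD$-valued, and let $\gamma\in\R$.
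\begin{enumerate}
\item If $g^{\theta^P_t}(\pi_t)\leq\gamma$ $P\otimes dt$-a.e., then $J(P,\pi)\leq V(\gamma)$.
\item If $g^{\theta^P_t}(\pi_t)\geq\gamma$ $P\otimes dt$-a.e., then $J(P,\pi)\geq V(\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work in the usual $P$-augmentation of the filtration, in which $X$ has the same characteristics \cite[Proposition~2.2]{NN14}. Write $E=E^P$, $(b,c,F)=\theta^P$ and $r_t:=g^{\theta^P_t}(\pi_t)$. Let $X^c$ be the continuous martingale part of $X$, let $\mu$ be its jump measure, and let $\nu=F_t(dz)\,dt$. As in \cite{JS03}, a star denotes integration against a random measure. The compensation formula \cite[II.1.8]{JS03} states that $E[f*\mu_T]=E[f*\nu_T]$ for predictable $f\geq0$. In particular, $\mu$ is carried by $\{(t,z)\,|\,\pi_t^\top z\geq-1\}$ because $\nu$ is, and we consider functions of $(t,z)$ only on that set. Define
\[
  N:=\int\pi\,dX^c+(\pi^\top h)*(\mu-\nu),\qquad
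  S:=N_T+\int_0^T\Big(\pi_t^\top b_t-\frac12\pi_t^\top c_t\pi_t\Big)dt.
\]
As $\langle N\rangle_T\leq CT$, the process $N$ is a square-integrable martingale. The canonical representation of $X$ \cite[II.2.34]{JS03} gives
\[
  \int\pi\,dX=N+\int\pi^\top b\,dt+\big(\pi^\top(z-h(z))\big)*\mu.
\]
Inserting this into the Dol\'eans-Dade formula \cite[I.4.61]{JS03},
\begin{equation}\label{eq:DD}
  \cE(L)_T=e^{L_T-\frac12\langle L^c\rangle_T}\prod_{t\leq T}(1+\Delta L_t)\,e^{-\Delta L_t},
\end{equation}
we obtain
\begin{equation}\label{eq:wealth}
  W^\pi_T=x_0\,e^{S}\prod_{t\leq T}(1+\pi_t^\top\Delta X_t)\,e^{-\pi_t^\top h(\Delta X_t)}.
\end{equation}
Only finitely many factors have $|\Delta X_t|>\delta$. The others are positive and of the form $1+O(|\Delta X_t|^2)$, so that their product converges in $(0,\infty)$.

\medskip
\emph{Logarithmic utility.} By \eqref{eq:wealth}, $\log W^\pi_T=\log x_0+S+I_\pi*\mu_T$. We apply the compensation formula to the positive and negative parts of $I_\pi$. The former has a finite contribution by \eqref{eq:upper}, and therefore
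\begin{equation}\label{eq:log}
  J(P,\pi)=\log x_0+E\Big[\int_0^Tr_t\,dt\Big].
\end{equation}
This implies (i) and (ii).

\medskip
\emph{Power utility.} Let $Y:=(W^\pi_T/x_0)^p$, where $0^p=\infty$ if $p<0$. We show that for $\alpha\in\R$,
\begin{align}
  pr\leq\alpha\mbox{ a.e.}\quad&\Longrightarrow\quad E[Y]\leq e^{\alpha T},\label{eq:claim1}\\
  pr\geq\alpha\mbox{ a.e.}\quad&\Longrightarrow\quad E[Y]\geq e^{\alpha T}.\label{eq:claim2}
\end{align}
Taking $\alpha=p\gamma$ and multiplying by $x_0^p/p$ then yields (i) and (ii), in this order if $p>0$ and in the opposite order if $p<0$.

For integers $n\geq2^{|p|}$, cap the jumps in the $p$th power of \eqref{eq:wealth} by setting
\[
  Y_n:=e^{pS}\prod_{t\leq T}\big[(1+\pi_t^\top\Delta X_t)^p\wedge n\big]\,e^{-p\pi_t^\top h(\Delta X_t)}.
\]
The cap affects only the finitely many factors with $|\Delta X_t|>\delta$, so that $Y_n\uparrow Y$. We apply the same cap to $pI_\pi$ and $pr$:
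\begin{align*}
  k^n_t(z)&:=\big[(1+\pi_t^\top z)^p\wedge n\big]-1-p\pi_t^\top h(z),\\
  a^n_t&:=p\pi_t^\top b_t+\frac{p(p-1)}{2}\,\pi_t^\top c_t\pi_t+\int k^n_t\,dF_t.
\end{align*}
For $|z|\leq\delta$ we have $k^n=pI_\pi$, and elsewhere $-C\leq k^n\leq n+C$. Thus, \eqref{eq:small} yields $-C(|z|^2\wedge1)\leq k^n\leq C_n(|z|^2\wedge1)$. As $k^n\uparrow pI_\pi$, monotone convergence shows that
\begin{equation}\label{eq:an}
  -C\leq a^n\uparrow pr\qquad P\otimes dt\mbox{-a.e.},
\end{equation}
where $C$ does not depend on $n$.

Consider the local martingale $M:=pN+k^n*\mu-k^n*\nu$. It can be written as $p\int\pi\,dX^c+w*(\mu-\nu)$, where
\[
  w_t(z):=k^n_t(z)+p\pi_t^\top h(z)=\big[(1+\pi_t^\top z)^p\wedge n\big]-1.
\]
Hence $\Delta M_t=w_t(\Delta X_t)\geq-1$ and, as $|w|\leq C_n(|z|\wedge1)$,
\[
  d\langle M\rangle_t=\Big(p^2\pi_t^\top c_t\pi_t+\int w_t^2\,dF_t\Big)dt\leq C_n\,dt;
\]
cf.\ \cite[II.1.28, II.1.33]{JS03}. Let $Z^n:=\cE(M)\geq0$. We use \eqref{eq:DD} and move the sum $k^n*\mu_T$ into the product, which then becomes the product in $Y_n$. The remaining exponent is
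\[
  pN_T-k^n*\nu_T-\frac{p^2}{2}\int_0^T\pi_t^\top c_t\pi_t\,dt=pS-\int_0^Ta^n_t\,dt.
\]
This proves the first of the two identities
\begin{equation}\label{eq:key}
  Z^n_T=Y_n\exp\Big(-\int_0^Ta^n_t\,dt\Big),\qquad E[Z^n_T]=1.
\end{equation}
For the second, let $\tau_j:=\inf\{t\,|\,Z^n_t\geq j\}$ and $m_j(t):=E[(Z^n_{t\wedge\tau_j})^2]$. As $dZ^n=Z^n_-\,dM$, the function $m_j$ is bounded on $[0,T]$ and
\[
  m_j(t)=1+E\Big[\int_0^{t\wedge\tau_j}(Z^n_{s-})^2\,d\langle M\rangle_s\Big]\leq1+C_n\int_0^tm_j(s)\,ds.
\]
Gronwall's lemma gives $m_j(T)\leq e^{C_nT}$ for all $j$, so that we may let $j\to\infty$ in $E[Z^n_{T\wedge\tau_j}]=1$.

It remains to remove the cap. If $pr\leq\alpha$, then $a^n\leq\alpha$ by \eqref{eq:an} and thus $E[Y_n]\leq e^{\alpha T}$ by \eqref{eq:key}. Monotone convergence yields \eqref{eq:claim1}. Suppose that $pr\geq\alpha$. We may assume $E[Y]<\infty$, since \eqref{eq:claim2} is trivial otherwise. By \eqref{eq:an} and \eqref{eq:key}, we have $0\leq Z^n_T\leq e^{CT}Y$ for all $n$. Dominated convergence now shows that
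\[
  1=\lim_{n\to\infty}E[Z^n_T]=E\Big[Y\exp\Big(-\int_0^Tpr_t\,dt\Big)\Big]\leq e^{-\alpha T}E[Y],
\]
where $e^{-\infty}=0$. This is \eqref{eq:claim2}.
\end{proof}

We can now evaluate the best response to a constant choice of either player.

\begin{lemma}\label{le:response}
Every $y\in\sD$ with $g(y)>-\infty$ is admissible. Moreover, for all $y\in\sD$ and $\theta\in\Theta$,
\begin{equation}\label{eq:response}
  \inf_{P\in\fP}J(P,y)=V(g(y)),\qquad\sup_{\pi\in\cA}J(P_\theta,\pi)=V(G(\theta)).
\end{equation}
\end{lemma}

\begin{proof}
If $g(y)>-\infty$, Proposition~\ref{pr:comparison}(ii) yields $J(P,y)\geq V(g(y))>-\infty$ for all $P\in\fP$, and in particular $y\in\cA$. If $g(y)=-\infty$, the bound $J(P,y)\geq V(g(y))=U(0)$ is trivial. In either case, given $\gamma>g(y)$, there is $\theta\in\Theta$ with $g^\theta(y)\leq\gamma$, and then $J(P_\theta,y)\leq V(\gamma)$ by Proposition~\ref{pr:comparison}(i). Letting $\gamma\downarrow g(y)$ proves the first identity.

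Fix $\theta\in\Theta$. Proposition~\ref{pr:comparison}(i) yields $J(P_\theta,\pi)\leq V(G(\theta))$ for all $\pi\in\cA$. On the other hand, each $y\in\sD'$ is admissible, as $g(y)$ is finite, and satisfies $J(P_\theta,y)\geq V(g^\theta(y))$ by Proposition~\ref{pr:comparison}(ii). The second identity follows from \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strategy}]
By Proposition~\ref{pr:local}, $g$ has a maximizer. Any maximizer $\hat y$ satisfies $g(\hat y)=v\in[0,\infty)$ and is therefore admissible. Using \eqref{eq:response} and $v=\inf G$,
\begin{align*}
  V(v)=\inf_{P\in\fP}J(P,\hat y)
  &\leq\sup_{\pi\in\cA}\inf_{P\in\fP}J(P,\pi)
  \leq\inf_{P\in\fP}\sup_{\pi\in\cA}J(P,\pi)\\
  &\leq\inf_{\theta\in\Theta}\sup_{\pi\in\cA}J(P_\theta,\pi)
  =\inf_{\theta\in\Theta}V(G(\theta))=V(v).
\end{align*}
This proves (i) and (ii). If a constant strategy $y$ is optimal, then $V(g(y))=V(v)$ by \eqref{eq:response}. Hence $g(y)=v$, which is (iii).
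\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:saddle}]
By \eqref{eq:saddle}, the pair $(\hat\theta,\hat y)$ is a saddle point of the deterministic game if and only if
\begin{equation}\label{eq:criterion}
  G(\hat\theta)\leq g(\hat y).
\end{equation}
As $G\geq0$, this condition implies $\hat y\in\cA$. For $\hat y\in\cA$, we see from \eqref{eq:saddle} and \eqref{eq:response} that $(P_{\hat\theta},\hat y)$ is a saddle point of $J$ if and only if $V(G(\hat\theta))\leq V(g(\hat y))$, which is again \eqref{eq:criterion}. In that case,
\[
  J(P_{\hat\theta},\hat y)=\inf_{P\in\fP}J(P,\hat y)=V(g(\hat y))=V(g^{\hat\theta}(\hat y)).
\]
Finally, under the conditions of (ii), Proposition~\ref{pr:local} provides $\hat\theta$ and $\hat y$ with $G(\hat\theta)=v=g(\hat y)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BKN21}
D.~Bartl, M.~Kupper, and A.~Neufeld.
\newblock Duality theory for robust utility maximisation.
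\newblock {\em Finance Stoch.}, 25(3):469--503, 2021.

\bibitem{CN23}
D.~Criens and L.~Niemann.
\newblock Robust utility maximization with nonlinear continuous semimartingales.
\newblock {\em Math. Financ. Econ.}, 17:499--536, 2023.

\bibitem{Fan53}
K.~Fan.
\newblock Minimax theorems.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 39:42--47, 1953.

\bibitem{JS03}
J.~Jacod and A.~N. Shiryaev.
\newblock {\em Limit Theorems for Stochastic Processes}.
\newblock Springer, Berlin, 2nd edition, 2003.

\bibitem{Kallsen00}
J.~Kallsen.
\newblock Optimal portfolios for exponential L\'evy processes.
\newblock {\em Math. Methods Oper. Res.}, 51(3):357--374, 2000.

\bibitem{KS02}
J.~Kallsen and A.~N. Shiryaev.
\newblock The cumulant process and Esscher's change of measure.
\newblock {\em Finance Stoch.}, 6(4):397--428, 2002.

\bibitem{Kardaras09}
C.~Kardaras.
\newblock No-free-lunch equivalences for exponential L\'evy models under convex constraints on investment.
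\newblock {\em Math. Finance}, 19(2):161--187, 2009.

\bibitem{LM78}
D.~L\'epingle and J.~M\'emin.
\newblock Sur l'int\'egrabilit\'e uniforme des martingales exponentielles.
\newblock {\em Z. Wahrsch. Verw. Gebiete}, 42(3):175--203, 1978.

\bibitem{LiangMa20}
Z.~Liang and M.~Ma.
\newblock Robust consumption-investment problem under CRRA and CARA utilities with time-varying confidence sets.
\newblock {\em Math. Finance}, 30(3):1035--1072, 2020.

\bibitem{Merton69}
R.~C. Merton.
\newblock Lifetime portfolio selection under uncertainty: the continuous-time case.
\newblock {\em Rev. Econom. Statist.}, 51:247--257, 1969.

\bibitem{NN14}
A.~Neufeld and M.~Nutz.
\newblock Measurability of semimartingale characteristics with respect to the probability law.
\newblock {\em Stochastic Process. Appl.}, 124(11):3819--3845, 2014.

\bibitem{NN18}
A.~Neufeld and M.~Nutz.
\newblock Robust utility maximization with L\'evy processes.
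\newblock {\em Math. Finance}, 28(1):82--105, 2018. Numbering as in arXiv:1502.05920.

\bibitem{Nutz12a}
M.~Nutz.
\newblock The Bellman equation for power utility maximization with semimartingales.
\newblock {\em Ann. Appl. Probab.}, 22(1):363--406, 2012.

\bibitem{Nutz12b}
M.~Nutz.
\newblock Power utility maximization in constrained exponential L\'evy models.
\newblock {\em Math. Finance}, 22(4):690--709, 2012.

\bibitem{Sato99}
K.~Sato.
\newblock {\em L\'evy Processes and Infinitely Divisible Distributions}.
\newblock Cambridge University Press, Cambridge, 1999.

\end{thebibliography}
\end{document}
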